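# Stability, Convexity and Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every learnable problem has an algorithm that is stable in a weak sense, but the standard examples of strongly stable algorithms solve convex problems. We show that convexity is forced. For every learnable problem with a closed loss class, we determine exactly the least variance between independent runs that a consistent algorithm can have. It is the squared radius of the largest hole in a set of near-optimal loss functions. We also determine exactly the least excess risk that a deterministic symmetric algorithm can certify with CV stability $o(n^{-1/2})$. It is the largest advantage of a mixture over a single hypothesis. Both quantities vanish if and only if the problem is convexlike. Approximation stability is not subject to this barrier. For boosting, it follows that a sufficiently stable weak learner is already accurate on a suitable training set, without any vote.

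## 1 Introduction

Stability explains the performance of an algorithm through its sensitivity to the training sample. Breiman [3, 4] related it to the variance between independent runs. Bousquet and Elisseeff [2] derived exponential bounds from uniform stability of order $o(n^{-1/2})$ and verified this order for convex regularization. Their bounds were later extended to slower rates [9]. Shalev-Shwartz et al. [21] proved that every learnable problem has a stable algorithm, and even a uniformly stable one if the loss is averaged over internal randomness. This does not tell us when a single trained hypothesis can be made stable.

The question is pressing for boosting. Kutin and Niyogi [16] analyzed AdaBoost with an $L_1$ stable base learner. Gao and Zhou [11] observed that a binary-valued $L_1$ stable learner is constant. They introduced approximation stability as an alternative, and proved an exponential bound that is informative when its worst-case parameters are $o(n^{-1/2})$. Their observation leaves open whether the obstacle is the binary output, the definition of stability, or the learning problem itself.

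In this paper we show that the obstacle is the nonconvexity of the problem, and we measure it exactly. Theorem 1 gives the least variance of a consistent algorithm. Theorem 2 gives the least excess risk compatible with stability $o(n^{-1/2})$. Theorem 3 concludes that several stability requirements are all equivalent to learnability together with convexity. These results hold in the general learning setting and need no uniform convergence.

Several special obstructions were known. Ties between minimizers make empirical risk minimization unstable [1, 17, 20], and sparsity conflicts with uniform stability [23]. Stability–accuracy trade-offs for specific estimation problems are computed in [5]. Convexity is also connected to fast rates [18, 22], and closure under averaging gives agreement between runs for strongly convex losses [7]. We know of no earlier characterization for arbitrary problems and algorithms. Our lower bounds adapt the fixed-point approach to the convexity of Chebyshev sets [15]; topological arguments were applied to replicability in [6]. Our upper bounds start from bagging [3] and the subsampling argument of [21].

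Section 2 fixes notation. Section 3 states the general results, Section 4 treats boosting, and Section 5 contains the remaining proofs.

## 2 Preliminaries

### 2.1 Notations

A problem consists of an instance space $\mathcal Z$, a class $\mathcal H$ and a cost $c:\mathcal H\times\mathcal Z\to[0,1]$. We identify $h$ with its loss function $c_h=c(h,\cdot)$. The problem is *closed* if $\{c_h\}$ is closed in the topology of pointwise convergence, and hence compact. This holds when $\mathcal H$ is compact and $c$ is continuous in $h$. Our lower bounds do not assume closedness.

Distributions on $\mathcal Z$ have finite support of arbitrary size. For measurable algorithms this loses nothing: a bound on excess risk, variance or CV stability passes to any distribution by applying it to the empirical distribution of a very large sample. We write
$$\langle D,f\rangle=E_{z\sim D}f(z),\quad \|f\|_D^2=\langle D,f^2\rangle,\quad R_D(h)=\langle D,c_h\rangle,\quad R_D^*=\inf_hR_D(h).$$
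A *mixture* $\rho$ is a distribution over hypotheses, with loss $c_\rho=E_{h\sim\rho}c_h$. A hypothesis or mixture is *$s$-optimal* for $D$ if its risk is at most $R_D^*+s$.

An algorithm maps a sample $S=(z_1,\dots,z_n)$ to $\mathbb A_S\in\mathcal H$. Unless stated otherwise, it may be randomized and may use the order of $S$. Its *excess risk* is
$$e_n=\sup_D\big(E_{S\sim D^n}R_D(\mathbb A_S)-R_D^*\big).$$
It is *consistent* if $e_n\to0$, and a problem is *learnable* if it has a consistent algorithm. We write $R_S$ for empirical risk and $S^{i,u}$ for $S$ with $z_i$ replaced by $u$.

### 2.2 Stability

**Definition 1.** Let $F(D)=E_{S\sim D^n}c_{\mathbb A_S}$. The *variance* of $\mathbb A$ is
$$v_n=\sup_DE\|c_{\mathbb A_S}-F(D)\|_D^2=\tfrac12\sup_DE\|c_{\mathbb A_S}-c_{\mathbb A_{S'}}\|_D^2 ,$$
where the two runs are independent.

Unlike in [14], the runs share no random seed, and they need only agree approximately.

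Classifiers are often analyzed through a stable upper bound on their loss, such as the ramp loss [2]. The next definition covers all such arguments.

**Definition 2.** A *certificate* is a deterministic symmetric map from samples $S$ to functions $\phi_S:\mathcal Z\to[0,2]$ such that $c_{\mathbb A_S}\le\phi_S$ pointwise for some $\mathbb A_S\in\mathcal H$. Its excess risk is defined with $\langle D,\phi_S\rangle$ in place of $R_D(\mathbb A_S)$. It has

- *uniform stability* $\beta(n)$ if $|\phi_S(z)-\phi_{S^{i,u}}(z)|\le\beta(n)$ for all $S,i,u,z$;
- *CV stability* $\eta(n)$ if $E_{S,u\sim D^{n+1}}|\phi_S(u)-\phi_{S^{i,u}}(u)|\le\eta(n)$ for all $D,i$.

The loss of a deterministic symmetric algorithm is itself a certificate, and then these are the usual notions. Uniform stability implies CV stability at the same rate.

**Definition 3** [11]**.** A deterministic symmetric algorithm has (universal) *approximation stability* $(\beta_1,\beta_2)$ if, for all $D$ and $i$,
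$$E_{S,u}|R_S(\mathbb A_S)-R_{S^{i,u}}(\mathbb A_{S^{i,u}})|\le\beta_1,\qquad E_S\big|R_D(\mathbb A_S)-E_uc(\mathbb A_{S^{i,u}},u)\big|\le\beta_2.$$

The exponential bound of [11, Theorem 4] requires the second inequality for every $S\in\mathcal Z^n$ rather than on average. If this holds for all $D$, taking $D$ to be a point mass gives uniform stability $2\beta_2$. Our lower bounds therefore apply to the distribution-free form of that assumption.

## 3 Stability and Convexity

We use two measures of nonconvexity. The first asks how far a near-optimal mixture can be from all near-optimal hypotheses.

**Definition 4.** For $s,t>0$ let
$$r(s,t)=\sup_D\ \sup_{\rho\ s\text{-optimal}}\ \inf_{h\ t\text{-optimal}}\|c_h-c_\rho\|_D.$$
The *hole radius* of the problem is $r=\lim_{t\downarrow0}\lim_{s\downarrow0}r(s,t)=\sup_{t>0}\inf_{s>0}r(s,t)$.

The second asks how well one hypothesis can match a mixture on all examples at once.

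**Definition 5.** The *convexity defect* is
$$\delta=\sup_\rho\ \sup_{U\subseteq\mathcal Z\text{ finite}}\ \inf_h\ \max_{z\in U}\big(c_h(z)-c_\rho(z)\big).$$
The problem is *convexlike* if $\delta=0$.

In a closed problem, compactness gives for every $\rho$ an $h$ with
$$c_h\le c_\rho+\delta\quad\text{on all of }\mathcal Z.\tag{1}$$
So for closed problems $\delta=0$ is convexity in the sense of Fan [8]. It holds whenever $\mathcal H$ is convex and $c$ is convex in $h$, and it does not depend on the parametrization.

**Theorem 1.** *Every consistent algorithm has $\liminf_n v_n\ge r^2$. If the problem is closed and learnable, then some consistent algorithm has $v_n\to r^2$.*

The lower bound has a finite-sample, dimension-free form, inequality (2) below. It is also local: large variance occurs at a slight reweighting of any distribution that has a hole. It does not assert instability at every distribution.

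Next we insist on stability and ask how much accuracy is lost.

**Theorem 2.**

1. *Every certificate with CV stability $o(n^{-1/2})$, and every algorithm with $v_n\to0$, has $\liminf_n e_n\ge\delta$. If $\delta>0$, the CV stability of every consistent certificate is $\Omega(n^{-1/2})$.*
2. *If the problem is closed and learnable, then for any positive integers $m(n)\to\infty$ there is a certificate with uniform stability $m(n)/n$ and $e_n\to\delta$.*

**Theorem 3.** *For a closed problem, the following are equivalent.*

- (a) *The problem is learnable and convexlike.*
- (b) *The problem is learnable and $r=0$.*
- (c) *Some consistent algorithm has $v_n\to0$.*
- (d) *Some consistent certificate has CV stability $o(n^{-1/2})$.*
- (e) *For any positive integers $m(n)\to\infty$, some consistent certificate has uniform stability $m(n)/n$.*

*The algorithm in (c) can be taken deterministic and symmetric. If $\mathcal Z$ is finite, the certificates in (d) and (e) can be taken to be the algorithm's own loss.*

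Thus there is a gap. CV stability slightly better than $n^{-1/2}$ can always be upgraded to uniform stability almost $1/n$. The threshold is sharp. For $\mathcal Z=\mathcal H=\{0,1\}$ with zero-one loss we have $\delta=r=1/2$, while the majority rule is consistent with CV stability $O(n^{-1/2})$.

For the loss $|h(x)-y|$ of [16], with predictions in $[0,1]$ and labels in $\{0,1\}$, the two losses at each $x$ sum to one. Hence $c_h\le c_\rho$ forces equality, and the certificate that we construct is the algorithm's own loss. So *a closed class of predictors has a consistent deterministic symmetric learner with CV stability $o(n^{-1/2})$ if and only if it is learnable and convex*. Real-valued outputs alone do not remove the obstacle found in [11].

CV stability cannot be replaced by approximation stability in Theorem 3. Let $\mathcal Z$ be the three cube roots of unity in the plane, let $\mathcal H$ be the unit circle, and let $c(h,z)=(1-h\cdot z)/2$. After halving angles, this is planar principal component analysis.

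**Theorem 4.** *This problem has $\delta\ge1/4$ and $r^2\ge1/8$. Nevertheless it has a consistent deterministic symmetric algorithm with approximation stability $\big(O(1/n),\,O(\ln n/n)\big)$.*

## 4 Consequences for Boosting

Boosting computes a mixture that performs well on every training example [10]. The defect $\delta$ is the largest advantage that a mixture can have over one hypothesis in this sense. Theorem 2 therefore equates the cost of stability with the possible gain from voting. We first apply it to the booster itself.

**Corollary 1.** *Let $\mathcal Z=\{\pm1\}^N\times\{\pm1\}$ and $1\le T\le N$. Let $\mathcal H$ consist of the real functions of at most $T$ features, which include all outputs of $T$ rounds of boosting decision stumps. Let $c(h,(x,y))=\ell(yh(x))$, where $\ell:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,0]$ and tends to $0$ at $+\infty$. Then every certificate with CV stability $o(n^{-1/2})$ has $\liminf e_n\ge1-T/N$.*

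*Proof.* Let $U$ contain the pairs $(x,y)$ for which $yx$ has at most $T$ negative coordinates. The uniform mixture of $Mx_1,\dots,Mx_N$ has loss at most $T/N+\ell(M)$ on $U$. Given $h$, set its features to $1$ and all other features to $y$. The two choices of $y$ give points of $U$ with the same value of $h$, so one has loss $1$. Letting $M\to\infty$ gives $\delta\ge1-T/N$, and Theorem 2 applies. □

This covers the zero-one, ramp and truncated exponential losses. We now turn to the base learner, which need not be consistent. Let $U$ be a finite set of examples with binary labels.

**Theorem 5.** *Let $\mathbb A$ output binary classifiers from samples of a fixed size. Suppose that, for every distribution $p$ on $U$, its expected error under $p$ is at most $1/2$, and two independent runs disagree on a fresh point from $p$ with probability at most $\nu\le1/2$. Then, for some $p$, a single run misclassifies each example of $U$ with probability at most*
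$$\tfrac12\big(1-\sqrt{1-2\nu}\big)\le\nu .$$

The bound is attained by a learner that ignores its data and errs on every example with the same probability. The theorem gives a precise form to Breiman's view that ensembles profit from instability [4]. If every hypothesis that a weak learner can return errs on at least a fraction $\alpha$ of $U$, then at some reweighting its runs disagree with probability at least $2\alpha(1-\alpha)$.

A deterministic map $p\mapsto\mathbb A_p$ has *$L_1$ stability* $\lambda$ if $|c(\mathbb A_p,z)-c(\mathbb A_q,z)|\le\lambda\|p-q\|_1$ for all $p,q,z$ [16]. For such learners voting is redundant even when the outputs are real.

**Theorem 6.** *Let $c(h,z)=|h(x)-y|$ and $\gamma>0$. Suppose that $\mathbb A$ has $L_1$ stability $\lambda>0$ and that $R_p(\mathbb A_p)\le1/2-\gamma$ for every $p$ on $U$. Then some $p$ has $c(\mathbb A_p,z)\le1/2-\gamma$ for all $z\in U$. Moreover, for every*
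$$k>\max\{4\lambda/\gamma,\ 8\lambda^2\gamma^{-2}\ln|U|\},$$
*there is an unweighted sample in $U^k$ on which the output of $\mathbb A$, thresholded at $1/2$, classifies all of $U$ correctly.*

This is a data selection result in the sense of [12], for any stable weak learner. Theorems 5 and 6 assert existence and make no claim about efficiency.

## 5 Proofs

We begin with three tools. The first is classical [13]. We apply it to mean loss functions $F(p)$, which are polynomials in $p$ on a finite set.

**Proposition 1.** *Let $U$ be finite and let $g$ be a continuous map from distributions on $U$ to $\mathbb R^U$. Then some $q$ has $g_z(q)\le\langle q,g(q)\rangle$ for all $z\in U$, with equality on the support of $q$.*

*Proof.* By Brouwer's theorem, some $q$ equals the Euclidean projection of $q+g(q)$ onto the simplex. Then $\langle q',g(q)\rangle\le\langle q,g(q)\rangle$ for every distribution $q'$. Take point masses for $q'$. Equality on the support follows by averaging. □

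**Proposition 2.** *Let $\mathbb B$ have excess risk $\epsilon_m$ at sample size $m$. Let $\rho_S$ be the law of its output on $m$ uniform draws from $S$, and put $b_S=c_{\rho_S}$. Replacing one example changes $b_S$ by at most $m/n$ pointwise. For $S\sim D^n$,*
$$E\langle D,b_S\rangle\le R_D^*+\epsilon_m+m^2/n,\qquad E\|b_S-Eb_S\|_D^2\le m^2/n.$$

*Proof.* A given position is drawn with probability at most $m/n$. Except with probability $m^2/n$ all drawn positions are distinct, and then the drawn examples are i.i.d. from $D$. The variance bound follows from the Efron–Stein inequality. □

CV stability controls only first moments, and Efron–Stein would need it to be $o(1/n)$. Symmetry lets us reach $o(n^{-1/2})$.

**Proposition 3.** *Let $p$ give mass at least $a>0$ to each point of $U$, and let $f:U^n\to\mathbb R$ be symmetric. For $S,u\sim p^{n+1}$,*
$$E|f(S)-Ef|\le2\sqrt{n/a}\;E|f(S)-f(S^{1,u})|.$$

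*Proof.* Let $g=\operatorname{sgn}(f-Ef)$, which is symmetric. Let $\Delta_j$ denote the martingale difference obtained by revealing $z_j$ after $z_1,\dots,z_{j-1}$. Then
$$E|f-Ef|=\operatorname{Cov}(f,g)=\sum_{j=1}^nE[\Delta_jf\,\Delta_jg].$$
Jensen's inequality and symmetry give $E|\Delta_jf|\le E|f(S)-f(S^{1,u})|$.

Given $z_1,\dots,z_{j-1}$, the function $g$ depends only on the count vector $N$ of the last $l=n-j+1$ examples. Conditioning on $z_j=z$ multiplies the law of $N$ by $N_z/(lp_z)$. Hence
$$|\Delta_jg|\le\max_zE\Big|\frac{N_z}{lp_z}-1\Big|\le\frac1{\sqrt{la}}.$$
Finally, $\sum_{l\le n}l^{-1/2}\le2\sqrt n$. □

### 5.1 Proof of Theorem 1

**Lower bound.** We prove that every algorithm satisfies, for all $n$, all $s,t>0$ and all $0<\tau\le1/2$,
$$v_n\ge r(s,t)^2-2\tau-(s+2e_n)\Big(\frac1t+\frac1\tau\Big).\tag{2}$$
The idea is to reweight the data until the mean output of the algorithm lies in the hole.

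Fix $D$ with support $U$, and a mixture $\rho$ that is $s$-optimal for $D$. For $w\in[-1,1]^U$ define
$$p_w(z)=\frac{D(z)(1+\tau w(z))}{1+\tau\langle D,w\rangle}.$$
The map $w\mapsto F(p_w)-c_\rho$ sends the cube continuously into itself. Let $w$ be a fixed point, and put $p=p_w$. Since $R_p(\rho)\ge R_p^*$, we have $\langle p,w\rangle\le e_n$, and hence
$$\langle D,w\rangle+\tau\|w\|_D^2\le2e_n.$$
Since $F(p)$ is the loss of a mixture, $\langle D,w\rangle\ge R_D^*-R_D(\rho)\ge-s$. Therefore, for $S\sim p^n$,
$$\|w\|_D^2\le\frac{s+2e_n}\tau,\qquad ER_D(\mathbb A_S)=R_D(\rho)+\langle D,w\rangle\le R_D^*+s+2e_n.$$

Let $d\le1$ be the infimum of $\|c_h-c_\rho\|_D$ over hypotheses that are $t$-optimal for $D$. By Markov's inequality, $\mathbb A_S$ is such a hypothesis except with probability at most $(s+2e_n)/t$. The bias–variance identity gives
$$E\|c_{\mathbb A_S}-F(p)\|_D^2=E\|c_{\mathbb A_S}-c_\rho\|_D^2-\|w\|_D^2\ge d^2-(s+2e_n)\Big(\frac1t+\frac1\tau\Big).$$
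Since $p\ge(1-2\tau)D$, passing to the norm $\|\cdot\|_p$ loses at most $2\tau$. Taking the supremum over $D$ and $\rho$ proves (2). Now let $n\to\infty$, then $s\to0$, and then $t,\tau\to0$.

**Upper bound.** We round a bagged mixture to one hypothesis. Without uniform convergence, a hypothesis that is close to the mixture on the sample may be far from it under $D$. We therefore construct one rounding that works for all relevant distributions at once.

**Lemma 1.** *Let the problem be closed and let $0<s\le t\le1$. For every mixture $\rho$ there is a mixture $\sigma$ such that, whenever $\rho$ is $s$-optimal for $D$,*
$$R_D(\sigma)\le R_D^*+3\sqrt t,\qquad E_{h\sim\sigma}\|c_h-c_\rho\|_D^2\le r(s,t)^2+2\sqrt t.$$

*Proof.* The function $D\mapsto R_D(\rho)-R_D^*$ is convex. So the set $P$ of distributions for which $\rho$ is $s$-optimal is convex, and we may assume it is nonempty. Put
$$\psi_h=(c_h-c_\rho)^2+(c_h-c_\rho)/\sqrt t.$$
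For each $D\in P$, Definition 4 gives $\inf_h\langle D,\psi_h\rangle\le r(s,t)^2+\sqrt t$.

The Radon probability measures on the compact space $\{c_h\}$ form a weak\* compact convex set. The payoff $E_{h\sim\sigma}\langle D,\psi_h\rangle$ is affine in each argument and continuous in $\sigma$. Under these conditions the minimax theorem [8] gives $\min_\sigma\sup_{D\in P}=\sup_{D\in P}\min_\sigma$. Hence one $\sigma$ satisfies, for all $D\in P$,
$$E_{h\sim\sigma}\|c_h-c_\rho\|_D^2+\frac{R_D(\sigma)-R_D(\rho)}{\sqrt t}\le r(s,t)^2+\sqrt t\le2.$$
The first term is nonnegative, so $R_D(\sigma)\le R_D(\rho)+2\sqrt t\le R_D^*+3\sqrt t$. The second term is at least $-s/\sqrt t\ge-\sqrt t$, which gives the other claim. □

Fix $t\le1$ and choose $s\le t$ with $r(s,t)\le r+t$. Apply Proposition 2 to a consistent $\mathbb B$ with $m=\lfloor n^{1/4}\rfloor$. Draw $\mathbb A_S$ from the mixture that Lemma 1 assigns to $\rho_S$.

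By Markov's inequality, $\rho_S$ is $s$-optimal for $D$ with probability $1-o(1)$, uniformly in $D$. Thus $e_n\le3\sqrt t+o(1)$. The mean minimizes mean squared distance, so the triangle inequality gives
$$\sqrt{v_n}\le\sup_D\big(E\|c_{\mathbb A_S}-Eb_S\|_D^2\big)^{1/2}\le\big((r+t)^2+2\sqrt t+o(1)\big)^{1/2}+m/\sqrt n.$$
Letting $t$ decrease to zero sufficiently slowly with $n$ completes the proof. □

### 5.2 Proof of Theorem 2

For part 1, write $\phi_S$ for the certificate or for the loss of the algorithm, and put $F(p)=E_{S\sim p^n}\phi_S$. Fix a mixture $\rho$, a set $U$ of size $k$ with uniform distribution $p_0$, and $0<\tau\le1/2$.

Apply Proposition 1 to $g(q)=F((1-\tau)q+\tau p_0)-c_\rho$. For the resulting $q$, let $p=(1-\tau)q+\tau p_0$. Since $g\ge-1$,
$$e_n\ge\langle p,g(q)\rangle\ge(1-\tau)\max_{z\in U}g_z(q)-\tau.$$
Let $\Lambda=E_{S,z\sim p^{n+1}}|\phi_S(z)-F_z(p)|$. Every point of $U$ has mass at least $\tau/k$ under $p$, and $\phi_S$ dominates some $c_h$. Therefore
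$$\inf_h\max_{U}(c_h-c_\rho)\le E\max_U(\phi_S-c_\rho)\le\frac{e_n+\tau}{1-\tau}+\frac k\tau\Lambda.\tag{3}$$

For an algorithm, $\Lambda\le\sqrt{v_n}$. For a certificate with CV stability $\eta$, compare both $\phi_S(z)$ and $\phi_{S^{1,u}}(z)$ with $\phi_{S^{1,z}}(z)$. This gives
$$E_{S,u,z}|\phi_S(z)-\phi_{S^{1,u}}(z)|\le2\eta.$$
Applying Proposition 3 for each $z$ yields $\Lambda\le4\eta\sqrt{nk/\tau}$.

Under either hypothesis, $\Lambda\to0$ for fixed $U$ and $\tau$. Let $n\to\infty$ and then $\tau\to0$ in (3), and take the supremum over $U$ and $\rho$. This proves $\liminf e_n\ge\delta$. If $\delta>0$ and $e_n\to0$, choose $U,\rho$ with the left side of (3) positive, and fix a sufficiently small $\tau$. Then (3) forces $\liminf\eta\sqrt n>0$.

For part 2, use Proposition 2 with $m=\min\{m(n),\lfloor n^{1/4}\rfloor\}$. By (1), $\phi_S=b_S+\delta$ is a certificate. It has uniform stability $m/n$ and excess risk at most $\delta+\epsilon_m+m^2/n$. Part 1 gives the matching lower limit. □

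### 5.3 Proof of Theorem 3

Each condition implies learnability. Theorem 1 gives (b)⇔(c). Theorem 2 gives (c)⇒(a), (d)⇒(a) and (a)⇒(e). Clearly (e)⇒(d).

For (a)⇒(c), take $b_S$ from Proposition 2 with $m=\lfloor n^{1/4}\rfloor$. By (1), we can choose $\mathbb A_S$, depending only on $b_S$, with $c_{\mathbb A_S}\le b_S$. This algorithm is deterministic, symmetric and consistent. Since $0\le b_S-c_{\mathbb A_S}\le1$,
$$E\|b_S-c_{\mathbb A_S}\|_D^2\le E\langle D,b_S\rangle-R_D^*\le\epsilon_m+m^2/n.$$
The variance of $b_S$ also tends to zero, so $v_n\to0$.

Finally, assume (a) and let $|\mathcal Z|=k$. Let $K$ be the convex hull of $\{c_h\}$, which is compact. For $b\in K$ and $\theta>0$, let $\pi(b)$ be the unique minimizer over $w\in K$ of
$$\sum_z\exp\big((w_z-b_z)/\theta\big).$$
Some $c_h$ lies below $\pi(b)$, and the objective is strictly increasing in each coordinate, so $\pi(b)=c_h$. Comparison with $w=b$ gives $\pi(b)\le b+\theta\ln k$.

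On the unit cube the objective is strongly convex in $w$, and its gradient is Lipschitz in $b$. So $\pi$ is Lipschitz in the maximum norm, with some constant $C(\theta,k)$. The algorithm with loss $\pi(b_S)$ therefore has uniform stability $C(\theta,k)m/n$ and excess risk at most $\epsilon_m+m^2/n+\theta\ln k$. Let $m\to\infty$ and $\theta\to0$ sufficiently slowly, using a constant algorithm for small $n$. □

### 5.4 Proof of Theorem 4

The uniform mixture has constant loss $1/2$. Every $h$ has $h\cdot z\le-1/2$ for some $z$, so $\delta\ge1/4$. Under the uniform $D$, every $h$ is optimal and $\|c_h-1/2\|_D^2=1/8$. Thus $r^2\ge1/8$.

Let $J$ be rotation by a right angle, and let $a=1/\ln n$ with $n\ge3$. On a sample with mean $x$, output
$$f(x)=f_1(x)+f_2(x),\qquad f_1(x)=\frac{x}{\sqrt{|x|^2+a^2}},\qquad f_2(x)=\frac{a}{\sqrt{|x|^2+a^2}}\,\frac{Jx}{|x|}.$$
This is a unit vector; let $f(0)$ be any unit vector. The field $f_1$ is $(1/a)$-Lipschitz. The field $f_2$ circles the origin and has zero divergence. Its first and second derivatives are $O(|x|^{-1})$ and $O(|x|^{-2})$, uniformly in $a$.

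Let $\mu$ be the mean of $D$. The function $x\cdot f(x)=|x|^2/\sqrt{|x|^2+a^2}$ is 2-Lipschitz, so $\beta_1=O(1/n)$. It is also at least $|x|-a$. Hence $\mu\cdot f(x)\ge|\mu|-a-2|x-\mu|$, and $e_n\le a/2+n^{-1/2}$.

For $\beta_2$, put $y=\frac1n\sum_{j\ne i}z_j$. Twice the quantity inside $E_S$ in Definition 3 is
$$G=\Big|E_u\big[u\cdot(f(y+u/n)-f(y))\big]-\mu\cdot\big(f(y+z_i/n)-f(y)\big)\Big|\le2.$$
Cube roots of unity satisfy $u^2=\bar u$, so $E[uu^\top]-I/2$ has operator norm $|\mu|/2$. As $\operatorname{div}f_2=0$, it follows that
$$E_u[u\cdot\nabla f_2(y)u]=O(|\mu|/|y|).$$
For $|y|\ge2/n$, Taylor's theorem now gives
$$G=O\Big(\frac1{an}+\frac{|\mu|}{n|y|}+\frac1{n^2|y|^2}\Big).$$
Moreover $|\mu|/(n|y|)\le1/n+|y-\mu|^2+|ny|^{-2}$, and $E|y-\mu|^2\le2/n$. Therefore
$$EG=O\big(\ln n/n+E\min\{1,|ny|^{-2}\}\big).$$

The vector $ny$ lies in the triangular lattice and determines the three counts. If all three masses of $D$ are at least $1/6$, each value of $ny$ has probability $O(1/n)$. Summing over lattice points of norm at most $n$ bounds the last expectation by $O(\ln n/n)$. Otherwise $|\mu|>1/4$, because $\mu\cdot z=(3D(z)-1)/2$. Chebyshev's inequality then bounds the expectation by $O(1/n)$. □

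### 5.5 Proofs of Theorems 5 and 6

For Theorem 5, let $F_z(p)$ be the probability that a run on data from $p$ misclassifies $z$. Proposition 1 gives a $p$ with $F_z(p)\le\alpha$ on $U$ and equality on the support of $p$, where $\alpha=\langle p,F(p)\rangle\le1/2$. At this $p$, two runs disagree with probability
$$\sum_zp_z\cdot2F_z(p)(1-F_z(p))=2\alpha(1-\alpha).$$
Solving $2\alpha(1-\alpha)\le\nu$ for $\alpha\le1/2$ proves the claim.

For Theorem 6, the first claim is Proposition 1 applied to the continuous map $p\mapsto c_{\mathbb A_p}$. For the second, note that $\mathbb A$ has uniform stability $2\lambda/k$ on samples of size $k$. Exchanging a training point with a fresh point shows that $F(p)=E_{S\sim p^k}c_{\mathbb A_S}$ satisfies
$$\langle p,F(p)\rangle\le1/2-\gamma+2\lambda/k\le1/2-\gamma/2 .$$
Proposition 1 gives a $p$ with $F_z(p)\le1/2-\gamma/2$ on all of $U$. By McDiarmid's inequality [19],
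$$\Pr_{S\sim p^k}\big[c(\mathbb A_S,z)\ge1/2\big]\le\exp\big(-k\gamma^2/(8\lambda^2)\big)<1/|U|.$$
A union bound over $U$ gives the required sample. □
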